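# With Many Classes and Instance-Dependent Noise, Corrupted Labels Can Be Detectable Globally but Not from Any Bounded Neighborhood

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free detectors judge a label by consulting a bounded number of other labels. We ask whether this loses accuracy when clusterability is the only structure in the clean labels. We model this by the ferromagnetic Potts prior without external fields, which is the maximum-entropy law for given rates of agreement between neighbors. For every sufficiently large number of classes $K$, we construct weighted graphs and informative instance-dependent noise on which a linear-time global detector has error $o_K(1)$, while every detector that reads $q$ labels per decision has error at least $1/20$. Here $q$ is arbitrary, and the bounds on degree, coupling and noise margin depend only on $K$. The noise is heavy and designed for the purpose, and the construction uses short cycles. On regular graphs of even degree and large girth with equal couplings, we prove the opposite: a bounded neighborhood is nearly Bayes-optimal for every $K\ge3$, every coupling strength, and all noise with a fixed positive margin.

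## 1 Introduction

Corrupted labels are commonly found by training a model on the whole noisy dataset (Northcutt et al., 2021). Zhu, Dong and Liu (2022) proposed SimiFeat, which instead compares each label with those of its nearest neighbors, and showed that it often performs better. Its working assumption is clusterability: nearby instances tend to have the same clean class. This raises a basic question. *If clusterability is all we know, does a large enough neighborhood contain everything needed for optimal detection?*

**Limitations of the known separations.** Global inference beats local inference for error-correcting codes and in some community detection problems. In those examples, however, the prior contains parity constraints, or the observations concern pairs of labels. Label cleaning under the Potts prior has neither feature. The prior only rewards agreement, it treats all classes alike, and each noisy label depends on a single clean label. We show that these ingredients can nevertheless emulate a parity-check code.

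Our main contributions are:

- *A separation:* For all large $K$, there are Potts priors and informative instance-dependent noise under which detection is almost perfect globally, but has constant error for any prescribed neighborhood size (Theorem 3.1). Changing the features or choosing neighbors adaptively does not help.
- *A mechanism:* Triangles let many weak labels measure whether two instances agree. The noise masks this measurement with information taken from the unknown class itself, so that only parities of agreements are visible.
- *A positive result:* On regular graphs of even degree and large girth with equal couplings, local detection is nearly optimal for every $K\ge3$ and all informative noise, including at the phase transition (Theorem 5.1).

### 1.1 Related Works

**$k$-NN for noisy labels.** Bahri et al. (2020) and Zhu et al. (2022) analyze particular neighbor-based filters. We compare all such filters with the best unrestricted detector. The Potts prior is a standard Bayesian model for nearest-neighbor classification (Cucala et al., 2009).

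**Local versus global inference.** El Alaoui and Montanari (2019) prove local optimality on amenable graphs when a small fraction of clean labels is revealed. They also prove a gap for synchronization on random regular graphs, using edge observations. For block models with side information, see Kanade et al. (2016) and Gu and Polyanskiy (2023). There the graph is itself an observation of the labels. In our setting it is fixed first. We know of no earlier gap for the unconditioned zero-field ferromagnetic prior with vertex observations.

**Hidden Markov fields.** Blackwell (1957) showed that observing consecutive parities of independent bits creates long memory. Rebeschini and van Handel (2015) obtain a noisy version with pair observations, and show that certain monotone fields keep their mixing after conditioning. The prior in Theorem 3.1 has exponentially decaying correlations, yet distant noisy labels matter.

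**Borrowed tools.** We use local codes on a graph (Tanner, 1981), decoding from a known boundary as in spatial coupling (Kudekar et al., 2011), and repeated majorities (von Neumann, 1956). The proof of Theorem 5.1 extends the information bound of Evans et al. (2000) to noisy side information.

## 2 Preliminaries

**Instances.** There are $N$ instances with fixed features, clean labels $y_n\in[K]$ and noisy labels $\tilde y_n\in[K]$. A graph $G$ on $[N]$ joins similar instances.

**Clusterability.** We use the following model.

**Definition 2.1 (Potts prior).** Given couplings $J_{nn'}\ge0$ on the edges of $G$,
$$\mathbb P(y)\propto\exp\Big(\sum_{nn'\in G}J_{nn'}\mathbb 1(y_n=y_{n'})\Big).$$

By the Gibbs variational principle, no law with at least the same agreement probability on every edge has larger entropy.

**Label noise.** Given $y$, the noisy labels are independent, with $T_n(c'|c)=\mathbb P(\tilde y_n=c'\mid y_n=c)$.

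**Definition 2.2 (Informative noise).** The noise is *$\gamma$-informative* if $T_n(c|c)\ge\gamma+\max\{T_n(c'|c),T_n(c|c')\}$ for all $n$ and $c'\ne c$.

**Corrupted label detection.** A detector knows $G$, the couplings and every $T_n$. It sees $\tilde y$ and outputs $v\in\{0,1\}^N$. Its *error* is
$$\frac1N\sum_n\mathbb P\big(v_n\ne\mathbb 1(\tilde y_n\ne y_n)\big).$$
Its $F_1$-score is one minus the ratio of its number of mistakes to the number of flagged labels plus the number of corrupted labels.

**Definition 2.3 (Local detector).** A randomized detector is *$q$-local* if each $v_n$ is computed from at most $q$ adaptively chosen noisy labels.

This covers $k$-NN voting in any label-independent feature space, repeated over a bounded number of augmentations. It also covers neighborhood scores with thresholds fixed in advance.

## 3 Clusterable Labels That Require Global Detection

**Theorem 3.1.** For every $\varepsilon>0$ there is $K_0$ with the following property. For all $K\ge K_0$ and all $q$, there are a Potts prior with degrees at most $(\ln K)^3$ and couplings at most $2\ln K$, and $(\ln K)^{-3}$-informative instance-dependent noise, such that:

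1. The expected fraction of edges joining different clean labels is at most $\varepsilon$.
2. A detector running in time linear in $N$ has error at most $\varepsilon$ and expected $F_1$-score at least $1-\varepsilon$.
3. Every $q$-local detector has error at least $1/20$ and expected $F_1$-score at most $39/40$.

### 3.1 Intuitions

On a tree, the indicators $X_e$ of agreement along edges are independent under the Potts prior. We arrange for the noisy labels to reveal prescribed parities of these bits and almost nothing else. A suitable system of parities can be solved globally but not locally.

The difficulty is that such a system needs cycles, and each cycle on which all labels agree gains a factor $K$ in prior weight. To stop all labels from becoming equal, we stretch each connection into a wire of about $\log K$ edges. The information leaked per edge must then be $o(1/\log K)$.

We hide $X_e$ by adding a random integer spread over a range $R$. Reading the sum accurately uses a coupling somewhat larger than $R$, and each edge has only about $\ln K$ to spend. A smooth mask leaks $O(R^{-2})$ in squared Hellinger distance. Both requirements can therefore be met when $R$ lies well between $\sqrt{\log K}$ and $\log K$.

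### 3.2 The Graph

Set
$$s=\lceil(2\log_2K)^{1/5}\rceil,\quad R=s^3,\quad L=s^5,\quad m=s^7,\quad P=s^{13},\quad\tau=s^{-14}.$$
Implied constants in the construction are absolute, and $o(1)$ refers to $K\to\infty$, uniformly in $q$. Two integers $r$ and $g>8r+4$ will be chosen in terms of $K$ and $q$.

**Code graph.** Start with *variables* numbered $0,\dots,2r+1$. For each $t\ge1$ add three *checks*, each with one edge to variable $t$ and two parallel edges to variable $t-1$. Let $\Gamma$ be a finite cover of this multigraph with girth at least $g$. Such a cover exists because free groups are residually finite.

We call the vertices of $\Gamma$ *junctions*, and the lifts of variable $t$ *layer $t$*. Among the variables in layers above $r$, *mark* a maximal set with pairwise distances greater than 4. A constant fraction of the junctions is marked.

**Skeleton.** Attach a pendant edge to each marked variable. Then subdivide every edge into a *wire* of $L$ edges. The result is the *skeleton*, and its vertices are *hubs*. Its degrees are at most 10.

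The free end of a pendant wire is a *tip*, and its neighbor is a *gate*. All other hubs are *ordinary*. A *port* is a pair $(u,e)$ of a hub and an incident skeleton edge. For $e=uu'$ put $X_e=\mathbb 1(y_u=y_{u'})$.

**Instances.** The instances are the hubs together with:

- $m$ *readers* for each port $(u,uu')$, each joined to $u$ with $e^J=1+K$ and to $u'$ with $e^J=1+1/R$;
- $P$ *copies* for each tip, each joined to it with $e^J=K^2$.

A hub *owns* itself, the readers of its ports, and its copies. Copies make up a fraction $1-O(Lm/P)=1-O(1/s)$ of the instances, and their edges make up a fraction $1-O(1/s)$ of the edges.

Summing over the label of a reader gives the factor $2K+1/R$ if $X_e=0$, and $2K+(K+1)/R$ if $X_e=1$. So the $2m$ readers on $e$ favor agreement by a factor of at most $e^{m/R}=e^{s^4}<K$. Choose the positive coupling on $e$ itself so that the total factor is exactly $K+1$. The hub labels then have law proportional to
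$$\prod_e(1+KX_e).\tag{1}$$

**Remark 3.2.** All edges can be realized as 2-NN pairs of Euclidean features. Order the instances so that each has at most two earlier neighbors. Give an edge length $1-\delta/i$ if its later endpoint is the $i$-th instance, and give all other pairs distance 1. For small $\delta$ this perturbed simplex is Euclidean.

### 3.3 The Noise

**Masks.** An ordinary hub $u$ has a binary linear code $C_u$ indexed by its ports. It is the even-weight code at a check, $\{\mathbf 0\}$ in layer 0, and $\{\mathbf 0,\mathbf 1\}$ at every other ordinary hub. A random *content* for $u$ consists of these independent variables:

- a uniform codeword $A\in C_u$;
- for each port, $W_e\in\{0,\dots,2R\}$ with $\mathbb P(W_e=w)\propto\min(w,2R-w)^2$;
- a centered variable $\zeta$, equal to $1/9$ with probability $0.9$ and to $-1$ otherwise.

The *mask* of the port is $U_{u,e}=2W_e+A_e$.

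For a tip or gate, a content consists of such a $\zeta$ and an independent fair bit $B$. Both ports of the edge between tip and gate have mask $B$. The other port of the gate has mask $1-B$.

**Contents are read from the class.** Give all tips and gates slot 0. Assign other slots greedily to the ordinary hubs, so that hubs within distance $s$ have different slots and hubs sharing a slot have the same code. This takes $O(s)$ slots.

A *key* is one content per slot, and its ideal law makes the slots independent. There are $e^{O(s\log s)}\le\sqrt K$ keys. Split the classes into pairs, leaving one singleton if $K$ is odd. By rounding probabilities, assign a key to each class so that:

- paired classes have opposite bits $B$ and otherwise equal keys;
- the key of a uniform class is within $O(K^{-1/2})$ of the ideal law in total variation (TV).

Let $\zeta_u(c)$ and $U_{u,e}(c)$ be the values in the slot of $u$ in the key of class $c$. When we omit the argument, it is $y_u$.

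**Transition matrices.** Split $[K]$ into a positive and a negative half, of sizes differing by at most one. Put
$$\rho=1+\frac1{2R+1},\qquad\phi_{u,e}(c)=\zeta_u(c)\,\rho^{U_{u,e}(c)-4R-1}\in[-1,1].$$
Every instance keeps its clean label $c$ with probability $\tau$. Otherwise:

- a hub reports a uniform class;
- a copy reports a uniform member of the pair containing $c$;
- a reader of $(u,e)$ draws a sign with mean $\phi_{u,e}(c)$ and reports a uniform class from that half.

This noise is $(\tau/2)$-informative. The degrees are $O(s^{13})$ and $s^5=\Theta(\ln K)$, so the parameter bounds in Theorem 3.1 hold. A copy's clean label differs from its tip's with probability at most $1/K$, which gives part 1.

**Lemma 3.3 (Reading a port).** Fix all hub labels and put $V_{u,e}=U_{u,e}+X_e$. The noisy labels are then independent, and each is within $O(\tau)$ in TV of its *ideal law*:

- for a hub, a uniform class;
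- for a copy of tip $h$, a uniform member of the pair containing $y_h$;
- for a reader of $(u,e)$, a uniform class from a half whose sign has mean $\frac12\zeta_u\rho^{V_{u,e}-4R-1}$.

The readers of a port determine $V_{u,e}$ with error probability $e^{-\Omega(s)}$.

### 3.4 Algorithm: Layered Detection

For every skeleton edge $e=uu'$,
$$U_{u,e}+U_{u',e}\equiv V_{u,e}+V_{u',e}\pmod 2.\tag{2}$$
All masks at a variable have the same parity, which we call its *value*. The two masks at an ordinary interior hub of a wire also have equal parity, and the three masks at a check have even sum. So the readings on the three wires of a check determine the sum modulo 2 of the values of its three variables.

The detector works as follows.

1. Estimate every $V_{u,e}$, and set the values in layer 0 to zero.
2. For $t=1,2,\dots$, estimate each value in layer $t$ by the majority of the three estimates supplied by its checks to layer $t-1$.
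3. Follow each pendant wire using (2) to estimate $B(y_h)$ at its tip $h$.
4. Flag a copy $n$ of $h$ if $B(\tilde y_n)$ differs from this estimate. Treat the other instances arbitrarily.

Appendix A proves Lemma 3.3 and shows that this detector satisfies part 2.

## 4 Why Does Every Local Detector Fail?

### 4.1 What Can a Local Detector See?

Fix a tip $h$ with marked variable $v_0$. Let $F$ consist of all wires incident to junctions within $\Gamma$-distance $r$ of $v_0$. It is a tree that avoids layer 0. Root it at $h$.

In the *tree model*, each edge $e$ of $F$ is open ($\omega_e=1$) independently with probability $1/2$, and each open cluster receives an independent uniform class. Given these hub labels, noisy labels are generated as before. We observe those owned by all hubs of $F$ except the junctions at distance $r+1$. Let $\mathrm{err}_h$ be the least probability of error in guessing $B(y_h)$ from these observations.

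**Lemma 4.1.** For every $q$, one can choose $r$ and $g$ so that, for every tip $h$, every $q$-local detector errs on each copy of $h$ with probability at least $\mathrm{err}_h-o(1)$.

### 4.2 How Much Information Reaches a Tip?

For a hub $v\ne h$, let $e(v)$ be its parent edge and let $O_v$ be the observations owned by its subtree. Let $\alpha_v$ be the TV distance between the laws of $O_v$ given $\omega_{e(v)}=0$ and given $\omega_{e(v)}=1$. The *children* of a junction are the next junctions below it.

**Lemma 4.2.** There is $\eta=O(s^{-1/2})$ such that, for an observed junction $v$ with children $w_i$,
$$\alpha_v\le\eta+\alpha_{w_1}\alpha_{w_2}\quad\text{if $v$ is a check},$$
$$\alpha_v\le\eta+\sum_i\alpha_{w_i}\quad\text{if $v$ is $v_0$ or an unmarked variable}.$$
The second bound also holds for the hub $j'$ just below the gate of $h$, with the single child $v_0$.

The product at the checks prevents small leaks from accumulating, whatever the depth.

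**Lemma 4.3.** $\mathrm{err}_h\ge0.82/16-o(1)$.

Since $0.82/16>1/20$ and almost all instances are copies, these lemmas give the error bound in part 3. The $F_1$ bound follows because $1-F_1$ is at least the number of mistakes divided by $2N$. See Appendix B for the proofs.

## 5 When Are Neighbors Enough?

The only short cycles in the construction are the triangles and 4-cycles through readers. For homogeneous graphs without short cycles, no informative noise produces a gap.

**Theorem 5.1.** Fix $K\ge3$, an even $d\ge4$, $\beta\ge0$ and $\gamma,\varepsilon>0$. There are $r$ and $g$ such that the following holds. On every $d$-regular graph of girth at least $g$, with all couplings equal to $\beta$ and any $\gamma$-informative instance-dependent noise, some detector that reads only the noisy labels within distance $r$ has error at most $\varepsilon$ above that of the best detector.

**Remark 5.2.** The parity of $d$ enters only through the cited description of the prior's local limit. See Appendix C for the proof.

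## 6 Conclusions

Clusterability alone does not make neighborhood information sufficient. With many classes, instance-dependent noise can hide a code in the plain Potts prior, and a global pass then achieves what no bounded neighborhood can. Our $K_0$ is very large, and about half of the labels in the construction are corrupted. We do not settle whether a gap exists for a small number of classes $K\ge3$, or under symmetric noise.

## A Analysis of the Global Detector

### A.1 Proof for Lemma 3.3

Readers and copies are adjacent only to hubs, which gives independence. The claims for hubs and copies are immediate.

The clean label of a reader of $(u,e)$, where $e=uu'$, is a mixture of the uniform law and point masses.

- If $X_e=0$, the uniform law, $y_u$ and $y_{u'}$ have weights $K$, $K$ and $1/R$.
- If $X_e=1$, the uniform law and $y_u$ have weights $K$ and $K+(K+1)/R$.

In both cases the point mass at $y_u$ has probability $\rho^{X_e}/2+O(1/K)$. The average of $\phi_{u,e}$ over classes is $O(K^{-1/2})$, because $\zeta$ is centered and independent of the mask under the ideal law. So the reported sign has the stated mean up to $O(\tau)$, and the TV bound follows.

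Since $\rho^{4R+1}\le e^2$, the means for different pairs $(\zeta,V)$ are $\Omega(1/R)$ apart. By Hoeffding's inequality, rounding the empirical mean fails with probability $e^{-\Omega(m/R^2)}=e^{-\Omega(s)}$. ∎

### A.2 Proof for Theorem 3.1, Part 2

Fix the hub labels. Some port on the three wires of a given check is misread with probability at most $\xi=O(L)e^{-\Omega(s)}$. Since $g>8r+4$, the three estimates of a variable depend on disjoint sets of wires, so they are independent.

Let $p_t$ be the largest error probability in layer $t$. Then $p_0=0$ and $p_t\le3(2p_{t-1}+\xi)^2$. Hence $p_t\le\xi$ for all $t$ once $\xi\le1/27$. Each copy is therefore misjudged with probability at most $2\xi+1/K$, and the total error is $O(1/s)$.

With probability $1-o(1)$ at least $N/3$ labels are corrupted, so the expected $F_1$-score is $1-o(1)$. Each label and each wire is processed a bounded number of times. ∎

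## B Proofs for the Lower Bound

### B.1 Proof for Lemma 4.1

**Random clusters.** Expand (1) as in Edwards and Sokal (1988). The hub labels arise by drawing a set $\omega$ of open edges with probability proportional to $K^{\mathrm{cyc}(\omega)}$, where $\mathrm{cyc}$ is the cycle rank, and giving each cluster an independent uniform class.

A wire can raise the cycle rank only when it is completely open, and then by at most one. Given all other edges, it is thus completely open with probability at most $K2^{-L}\le1/K$. Counting sequences of wires gives
$$\mathbb P(\text{an open path of length }\ell\text{ starts at a given hub})\le2(10/K)^{\ell/L-2}.\tag{3}$$
The same bound holds on subgraphs of the skeleton and in the tree model.

**Near and far queries.** Fix a copy $n$ of $h$, and fix the detector's random seed. Its decision tree for $n$ involves at most $K^q$ instances. Add $n$ to them. Given the hub labels, the labels of each of these instances depend on at most two adjacent hubs. This gives at most $M=2(K^q+1)$ relevant hubs.

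Choose $w\ge2$ so that $M$ times the bound (3), at $\ell=w/2$, is at most $1/s$. Put $r=(M+1)w$. One of the shells at skeleton distance $(iw,(i+1)w]$ from $h$, for $0\le i\le M$, contains no relevant hub. Call the relevant hubs inside it *near* and the others *far*. No instance depends on both kinds.

Reveal the union $\mathcal C$ of the open clusters of the far hubs, together with their classes. With probability at least $1-1/s$, it stays more than $w/2$ away from the near hubs. The conditional model on the remaining hubs is the same random-cluster model with $\mathcal C$ deleted.

An open path outside $F$ that joins two vertices of $F$ contains at least $g-2r-2$ wires. The size of $F$ is bounded independently of $g$. By (3), we can choose $g$ so that such a path has conditional probability at most $1/s$. When there is none, the remaining edges of $F$ do not affect the cycle rank. They are then independent fair bits, and they alone determine the connections within $F$.

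We have obtained the tree model with $\mathcal C$ deleted. By (3) again, the deletion changes the law of the near labels by at most $1/s$. So, up to $O(1/s)$ in TV, the near hub labels follow the tree model and are independent of the far ones. The answers to far queries can therefore be simulated by private randomness.

**From detection to guessing.** Except with probability $1/K$, we have $y_n=y_h$, and $\tilde y_n$ lies in the same pair. A correct decision on $n$ then gives $B(y_h)=B(\tilde y_n)\oplus v_n$. ∎

### B.2 Proof for Lemma 4.2

The *block* of $v$ consists of $v$ and the hubs strictly between $v$ and its children. It has $O(L)$ hubs, all ordinary.

**Step 1: Independent contents.** Define a second model with the same $\omega$. In it, the hubs of the block have independent ideal contents. The labels they own follow the ideal laws of Lemma 3.3, with $\omega_e$ in place of $X_e$. Each $O_{w_i}$ is generated as in the tree model, but from its own independent assignment of classes to clusters. We claim that the laws of $(\omega,O_v)$ in the two models are $O(1/s)$ apart.

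Let $D$ be the set of hubs in the subtree of $v$ whose clusters meet the block or a child. Let $D^+$ also include their neighbors in that subtree. Except with probability $O(L2^{-s/2})$, all these clusters have diameter at most $s$. Fix such an $\omega$. Then $D^+$ consists of $O(L)$ ordinary hubs.

In both models, replace the observed labels owned by $D^+$ by ideal ones, using $\omega_e$ for $X_e$. A closed edge has equal endpoint labels with probability $1/K$, so this costs $O(Lm\tau+L/K)=O(s^{-2})$.

After the replacement, the classes on $D$ affect $O_v$ only through the contents read by hubs of $D$. Hubs in one cluster read different slots, and different clusters have independent classes. In either model these contents are therefore independent and ideal up to $O(LK^{-1/2})$, and they are independent of the classes outside $D$. The rest of the two models is identical, which proves the claim.

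**Step 2: Only cosets are visible.** At each port of the block,
$$V=2(W+A_e\omega_e)+(A_e\oplus\omega_e).$$
Let $\psi(w)=\sqrt{\mathbb P(W=w)}$. Then
$$\sum_w(\psi(w)-\psi(w-1))^2=\frac{2R}{\sum_{w=0}^{2R}\min(w,2R-w)^2}=O(R^{-2}).$$
The variables $W$ are independent of each other, of the codewords and of $\omega$. Squared Hellinger distance is subadditive over products. Replacing every $W+A_e\omega_e$ by $W$ thus costs $O(\sqrt L/R)=O(s^{-1/2})$ in TV.

At a hub $u$, the vector $(A_e\oplus\omega_e)_e$ is uniform on the coset $(\omega_e)_e+C_u$. The labels of the block can now be generated from these cosets alone, so it suffices to bound the TV distance when the cosets are revealed.

**Step 3: The recursion.** The cosets along a wire reveal the sum modulo 2 of its first and last bits. Given all cosets, the bits $x=\omega_{e(v)}$ and $x_i=\omega_{e(w_i)}$ are uniform on a known coset of $C_v$. In particular, $x$ is still fair. Given these bits, the $O_{w_i}$ are independent with laws $Q_i^{x_i}$, where $\mathrm{TV}(Q_i^0,Q_i^1)=\alpha_{w_i}$.

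For a repetition code, changing $x$ flips every $x_i$. The two product laws are at distance at most $\sum_i\alpha_{w_i}$.

For a check, changing $x$ flips $x_1\oplus x_2$. The two laws differ by
$$\pm\tfrac12(Q_1^0-Q_1^1)\otimes(Q_2^0-Q_2^1),$$
so their TV distance is $\alpha_{w_1}\alpha_{w_2}$. Adding the costs of Steps 1 and 2 proves the lemma. ∎

### B.3 Proof for Lemma 4.3

**Induction up the tree.** Let $v$ be $v_0$ or an unmarked variable. We claim that $\alpha_v\le20\eta$ if $v$ has no marked grandchild, and $\alpha_v\le40\eta$ otherwise. Unobserved junctions have $\alpha=0$, and $v$ has at most nine children. In the first case Lemma 4.2 gives, for small $\eta$,
$$\alpha_v\le\eta+9\big(\eta+(40\eta)^2\big)\le20\eta.$$

In the second case, the spacing of the marks implies that exactly one grandchild is marked, and that its sibling has no marked grandchild. Using $\alpha\le1$ at the marked one,
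$$\alpha_v\le\eta+(\eta+20\eta)+8\big(\eta+(40\eta)^2\big)\le40\eta.$$
This proves the claim, and hence $\alpha_{j'}\le41\eta$.

**Two explanations at the tip.** Let $j$ be the gate, and write $B_h=B(y_h)$ and $B_j=B(y_j)$. Consider the events
$$E_0=\{\omega_{hj}=1,\ \omega_{jj'}=0,\ B_h=0\},$$
$$E_1=\{\omega_{hj}=0,\ \omega_{jj'}=1,\ B_h=B_j=1,\ \zeta_h=\zeta_j\}.$$

Replace the labels owned by $h$ and $j$ by ideal ones, using $\omega$ for $X$. This costs $O(P\tau)=O(1/s)$. On either event, all three ports of $h$ and $j$ have $V=1$, and $\zeta_j=\zeta_h$. So on both events these labels are generated in the same way from the pair containing $y_h$.

When exactly one of $hj$ and $jj'$ is open, $h$ shares its cluster with no ordinary hub. Ordinary hubs never read slot 0. Step 1 of B.2, applied to the block of $j'$, therefore lets us take $O_{j'}$ independent of $y_h$ and of slot 0 of $y_j$, given the two edge bits. This costs $O(1/s)$. Write $Q^x$ for the law of $O_{j'}$ given $\omega_{jj'}=x$.

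Let $\nu$ be the law of the labels owned by $h$ and $j$ when the pair is uniform, $\zeta_j=\zeta_h$, and all three readings equal 1. Up to $o(1)$, the observations have measure
$$\tfrac18\,\nu\otimes Q^0\ \text{ on }E_0,\qquad\tfrac1{16}\,\nu'\otimes Q^1\ \text{ on }E_1.$$
Here $\nu'\le\nu$ weights each pair by the probability that an independent $\zeta_j$ matches it. Its mass is $0.9^2+0.1^2=0.82$, up to $o(1)$.

Since $\mathrm{TV}(Q^0,Q^1)\le41\eta$, the two measures have a common part of mass $0.82/16-o(1)$. The bit $B_h$ differs between $E_0$ and $E_1$, so every guess errs with at least this probability. ∎

## C Proof for Theorem 5.1

**The local limit.** For $a\ge0$, consider the reversible Markov chain on the $d$-regular tree with kernel
$$M(c,c')\propto e^{\beta\mathbb 1(c=c')+a\mathbb 1(c'=1)}.$$
Its row normalizers are $Z_1=e^{\beta+a}+K-1$ for $c=1$, and $Z_2=e^a+e^\beta+K-2$ otherwise. It is a Potts Gibbs measure when $a=(d-1)f(a)$, where $f=\ln(Z_1/Z_2)$. The solution $a=0$ is the *free phase*. The largest solution, with any class in the role of 1, gives the $K$ *wired phases*. Put
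$$e^{\beta_c}=\frac{K-2}{(K-1)^{1-2/d}-1}.$$

We use the following theorem of Basak et al. (2023), whose free-energy hypothesis was proved for even $d$ by Dembo et al. (2014). *Along $d$-regular graphs with girth tending to infinity, every subsequential limit of the law of the labels around a uniform vertex is a mixture of these phases. The free phase is needed only if $\beta\le\beta_c$, and the wired phases only if $\beta\ge\beta_c$.* We consider only the phases that are needed.

**Step 1: Each phase is contracting.** Let $\theta$ be the largest TV distance between two rows of $M$. Since $Z_1\ge Z_2$, row 2 dominates row 1 outside column 1. Their distance is therefore $M(1,1)-M(2,1)=f'(a)$. Rows 2 and 3 are at distance
$$(e^\beta-1)/Z_2\le M(2,2)-M(1,2)\le f'(a).$$
So $\theta=f'(a)$.

With $t=e^{a/(d-1)}$, the fixed points are roots of
$$p(t)=tZ_2-Z_1=t^d-e^\beta t^{d-1}+(e^\beta+K-2)t-(K-1).$$
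At a root, $(d-1)\theta<1$ is equivalent to $p'(t)>0$. By Descartes' rule there are at most three positive roots, counted with multiplicity. At $\beta_c$, substitution shows that they are $1$, $(K-1)^{1/d}$ and $(K-1)^{2/d}$.

Thus $p'(1)>0$ at $\beta_c$. As $p'(1)$ decreases in $\beta$, the same holds for $\beta\le\beta_c$.

For $t>1$, $p(t)$ decreases in $\beta$. So for $\beta\ge\beta_c$ it is negative somewhere in $(1,\infty)$, and it changes sign there. The roots above 1 have total multiplicity at most two, so they are simple, and $p'>0$ at the largest. Hence $(d-1)\theta<1$ in every phase.

**Step 2: Noisy labels preserve the contraction.** Work in one phase, on the ball $\mathcal B_r$ with root $o$ and outer sphere $S_r$. For a vertex $v$, let $Y_v$ be the noisy labels in its subtree, and let $Z_v$ be the clean labels of that subtree on $S_r$. Put $I_v=I(y_v;Z_v\mid Y_v)$. If $v$ has children $u_i$, then
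$$I_v=\sum_iI(y_v;Z_{u_i}\mid Y_v,Z_{u_1},\dots,Z_{u_{i-1}})\le\sum_iI(y_v;Z_{u_i}\mid Y_{u_i})\le\theta\sum_iI_{u_i}.$$

The first inequality holds because the dropped variables are independent of $(Z_{u_i},Y_{u_i})$ given $y_v$. For the second, note that given $Y_{u_i}$, the sequence $Z_{u_i}\to y_{u_i}\to y_v$ is Markov with last kernel $M$. A kernel contracts relative entropy by at least the factor by which it contracts TV (Cohen et al., 1993). Therefore
$$I_o\le d(d-1)^{r-1}\theta^r\ln K\longrightarrow0,$$
uniformly over all noise matrices.

**Step 3: The neighborhood reveals the phase.** In the phase wired to $c$, each label has law $x\delta_c+(1-x)\mathrm{Unif}$ for some $x>0$. At every vertex, $\mathbb P(\tilde y_n=c)$ then exceeds its value in any other phase by at least $x\gamma(1-1/K)$.

Covariances at distance $\ell$ are at most $\theta^\ell$. By Step 1, the number of noisy labels equal to $c$ in $\mathcal B_r$ has variance $O(|\mathcal B_r|)$ in each phase. Chebyshev's and Fano's inequalities give $H(\Phi\mid Y_o)\to0$ for the phase $\Phi$. Hence, uniformly over mixtures and $\gamma$-informative noise,
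$$I(y_o;y_{S_r}\mid Y_o)\le H(\Phi\mid Y_o)+I(y_o;y_{S_r}\mid Y_o,\Phi)\longrightarrow0.$$
By Pinsker's inequality, we can fix $r$ so that revealing $y_{S_r}$ in addition to $Y_o$ lowers the optimal detection error at $o$ by at most $\varepsilon/2$.

**Step 4: Finite graphs.** Suppose the theorem fails for this $r$ along graphs of growing girth, and pass to a local limit.

In each phase, changing the labels on $\mathcal B_r$ changes the law on $S_{r'}$ by at most $|S_{r'}|\theta^{r'-r}$ in TV, which tends to zero as $r'\to\infty$. So the conditional law of $y_{\mathcal B_r}$ given $y_{S_{r'}}$ is close, on average, to the law of that phase. This conditional law is the same function of $y_{S_{r'}}$ in every phase and in the finite graphs. Averaging over $y_{S_{r'}}$ shows that, for all but a vanishing fraction of vertices, the law of the clean labels within distance $r$ is within vanishing TV distance of some mixture of phases.

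Step 3 applies at each such vertex. Given $y_{S_r}$ and $Y_o$, the remaining noisy labels say nothing about $y_o$. The optimal detector of radius $r$ therefore has error at most $\varepsilon/2$ above the optimum, up to a term that vanishes along the sequence. This is a contradiction. ∎
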